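# Extension results for $n$-cyclically monotone operators in nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for $n\ge 3$, every $n$-cyclically monotone operator with closed convex domain in an arbitrary Banach space has an $n$-cyclically monotone, maximal monotone extension of type (D). For such operators the extension theorem of Boţ and Csetnek therefore holds, in dense form, without reflexivity. The proof uses infinite Ramsey theory. Closedness cannot be dropped: in every nonreflexive space and for every $n$, the conclusion fails for an operator with bounded convex domain.

## 1 Introduction and preliminaries

Voisei [17] refined the Debrunner–Flor theorem for $n$-cyclically monotone operators. Bauschke and Wang [4] gave a convex-analytical proof in Hilbert spaces and asked about Banach spaces. Boţ and Csetnek [6] treated the reflexive case. For an $n$-cyclically monotone $S:X\rightrightarrows X^*$ and a linear, continuous, monotone $B:X\to X^*$, let $W(S,B)$ be the set of $w^*\in X^*$ such that
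$$\{(x,w^*-Bx)\}\cup G(S)\ \text{ is $n$-cyclically monotone for some } x\in\operatorname{cl}\operatorname{co}D(S).$$
If $X$ is reflexive, $n\ge3$, and the conjugate of the Fitzpatrick function of order $n$ majorizes the pairing, then by [6, Theorem 6 and Remark 5] the set $W(S,B)$ contains the core of
$$\operatorname{co}R(S)-B^*(\operatorname{co}D(S))+(B+B^*)(X)+\operatorname{bar}D(S).\tag{1}$$

We ask whether the order of monotonicity can take the place of reflexivity. By James's theorem, one can only hope that (1) lies in the closure of $W(S,B)$. For cyclically monotone $S$ and $B=0$ this is true in every Banach space, because $S$ extends to a subdifferential and subdifferentials are of type (D) [14, 8]. For merely monotone $S$ it fails, by Gossez's example in $\ell^1$ [8]. Further operators not of type (D) were constructed in [3], and Rockafellar's sum conjecture was recently disproved [19, 5]. To our knowledge, these works do not address the orders $3\le n<\infty$.

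For these orders the answer depends on the completeness of the domain. A closed convex domain suffices in every Banach space, with no assumption of continuity, local boundedness or interior points. A convex domain suffices only in reflexive spaces, however large $n$ is.

The rest of this section collects our tools. Section 2 contains the extension results, Section 3 the counterexample, and Section 4 some questions.

### 1.1 Notation and auxiliary results

Throughout, $X$ is a real Banach space, $p=\langle\cdot,\cdot\rangle$ and $\mathbb N=\{0,1,\dots\}$. For $C\subseteq X$, we write $\delta_C$ for the indicator function, $\sigma_C$ for the support function and $\operatorname{bar}C=\operatorname{dom}\sigma_C$. A bounded set is *$\sigma$-convex* if it contains all countable convex combinations of its points.

The graph, domain and range of $S$ are $G(S)$, $D(S)$ and $R(S)$. Graphs are assumed nonempty. A maximal monotone $T$ is *of type (D)* if every $(x^{**},x^*)$ monotonically related to $G(T)$ is the weak$^*\times$norm limit of a bounded net in $G(T)$.

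**Theorem 1.**

(i) (Marques Alves–Svaiter [11]) *Let $\Phi:X\times X^*\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with $\Phi\ge p$ on $X\times X^*$ and $\Phi^*\ge p$ on $X^*\times X^{**}$. Then $\{\Phi=p\}$ is the graph of a maximal monotone operator of type (D).*

(ii) (cf. [3, Facts 2.7, 2.10, 2.11]) *If $T$ is of type (D) and $\inf_{(s,s^*)\in G(T)}\langle x^*-s^*,x-s\rangle>-\infty$, then $x^*\in\operatorname{cl}R(T)$.*

(iii) (cf. [2, 11, 18]) *If $T$ is of type (D) and $B:X\to X^*$ is linear and continuous with monotone adjoint $B^*:X^{**}\to X^*$, then $T+B$ is maximal monotone of type (D).*

Let $[\mathbb N]^\infty\subseteq\{0,1\}^{\mathbb N}$ be the Polish space of infinite subsets of $\mathbb N$.

**Theorem 2.** (Galvin–Prikry [7], Silver [15]) *Let $\mathcal A\subseteq[\mathbb N]^\infty$ be analytic, $\sigma\subseteq\mathbb N$ finite and $L\in[\mathbb N]^\infty$. There is an infinite $L'\subseteq L$, lying above $\sigma$, such that either all or none of the sets $\sigma\cup L''$, with $L''\subseteq L'$ infinite, belong to $\mathcal A$.*

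### 1.2 $n$-cyclically monotone operators

The operator $S$ is *$n$-cyclically monotone*, or *$n$-monotone*, if $\sum_{i=1}^n\langle s_i^*,s_{i+1}-s_i\rangle\le0$ for all $(s_i,s_i^*)\in G(S)$, where $s_{n+1}=s_1$. It is then $k$-monotone for $2\le k\le n$. We denote by $F_{S,n}$ the Fitzpatrick function of order $n$ (see [1]), and put
$$F_S(x,x^*)=F_{S,2}(x,x^*)=\sup_{(s,s^*)\in G(S)}\{\langle x^*,s\rangle+\langle s^*,x-s\rangle\}.$$
With $C=\operatorname{cl}\operatorname{co}D(S)$, define $\widehat S$ by
$$G(\widehat S)=\{(y,y^*)\in C\times X^*:F_S(y,y^*)\le\langle y^*,y\rangle\}.$$
This set consists of the points of $C\times X^*$ monotonically related to $G(S)$. The next result is a form of Minty's segment argument.

**Proposition 3.** *Let $S$ be $n$-monotone and suppose that*
$$\forall x\in C\ \ \forall\varepsilon>0\ \ \exists(s,s^*)\in G(S):\quad\|s-x\|\le\varepsilon,\quad\langle s^*,x-s\rangle\ge-\varepsilon.\tag{2}$$
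*Then:*

(i) *$F_S\ge p$ on $C\times X^*$;*

(ii) *for $(y,y^*)\in G(\widehat S)$ and $v\in C$ there are $(s_k,s_k^*)\in G(S)$ with $s_k\to y$ and $\liminf_k\langle s_k^*,v-s_k\rangle\ge\langle y^*,v-y\rangle$;*

(iii) *$\widehat S$ is an $n$-monotone extension of $S$.*

**Proof.** Assertion (i) is immediate from (2). For (ii), apply (2) to $x=y+t(v-y)$ and $\varepsilon=t^2$, where $0<t<1$. Then
$$t\langle s^*,v-s\rangle=\langle s^*,x-s\rangle+(1-t)\langle s^*,s-y\rangle\ge-t^2+(1-t)\langle y^*,s-y\rangle.$$
Divide by $t$ and let $t\downarrow0$.

For (iii), take a cycle of length $n$ in $G(\widehat S)$. By (ii), with $v$ the next point of the cycle, any member can be replaced by a member of $G(S)$ at an arbitrarily small loss in the cyclic sum. Here we use that the preceding term depends continuously on the replaced point. After $n$ replacements the sum is nonpositive. $\Box$

## 2 Extension results

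The following theorem is our substitute for weak compactness. We solve the variational inequality on a family of compact sets indexed by $[\mathbb N]^\infty$. We then select one of these sets on which the solution nearly solves the whole problem.

**Theorem 4.** *Let $S$ be $3$-monotone and let $K\subseteq D(S)$ be nonempty, bounded and $\sigma$-convex. For every $\varepsilon>0$ there is $x\in K$ such that*
$$\langle y^*,x\rangle\le F_S(y,y^*)+\varepsilon\qquad\forall(y,y^*)\in K\times X^*.$$

**Proof.** Suppose not. Then $K$ is covered by the open sets
$$U(y,y^*)=\{x\in X:\langle y^*,x\rangle>F_S(y,y^*)+\varepsilon\},\qquad(y,y^*)\in K\times X^*.$$

*Step 1: separable reduction.* In countably many stages we construct a set $Q=\{y_0,y_1,\dots\}\subseteq K$, closed under rational convex combinations, with the following property. Whenever a ball with centre in $Q$ and rational radius lies in one of the sets $U(y,y^*)$, it lies in one with $y\in Q$. Consequently,
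$$K\cap\operatorname{cl}Q\subseteq\bigcup\{U(y,y^*):y\in Q,\ y^*\in X^*\}.\tag{3}$$

Let $Y$ be the closed span of $Q$. For $l\ge1$, give $Y\times lB_{Y^*}$ the norm$\times$weak$^*$ topology. This is a Polish space on which $p$ is continuous. Let $G_l$ be the closure in it of
$$\{(s,s^*|_Y):(s,s^*)\in G(S),\ s\in Y,\ \|s^*\|\le l\},$$
and let $G=\bigcup_lG_l$. Then $G$ is $3$-monotone, and $\langle y^*,s\rangle+\langle s^*,y-s\rangle\le F_S(y,y^*)$ for $(s,s^*)\in G$ and $(y,y^*)\in Y\times X^*$.

For a finitely supported probability $\mu$ on $G$, put
$$\bar\mu=\int s\,d\mu,\qquad f_\mu(v)=\int\langle s^*,s-v\rangle\,d\mu\quad(v\in Y).$$
Integration gives
$$f_{\mu_3}(\bar\mu_2)+f_{\mu_2}(\bar\mu_1)+f_{\mu_1}(\bar\mu_3)\ge0,\tag{4}$$
$$f_\mu(y)\ge\langle y^*,\bar\mu\rangle-F_S(y,y^*).\tag{5}$$

*Step 2: the compact problems.* For $q\in(0,1]$ and a real sequence $r$ with increments $d_k=r_{k+1}-r_k$, write
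$$\Lambda_k(r)=\sum_{i=0}^3q^i(3r_{k+i}-2r_k-r_{k+4})=\sum_{i=0}^3\alpha_i(q)\,d_{k+i}.$$
The $\alpha_i$ are polynomials whose values at $q=1$ are $5,2,-1,-4$. Hence we can fix $q<1$ such that
$$\sum_{i=0}^t\alpha_i(q)q^{-i}\ge1\qquad(t=0,1,2,3).\tag{6}$$

Put $w_k=(1-q)q^k$ and $K_j=\operatorname{co}\{y_0,\dots,y_j\}$. For $M=\{m_0<m_1<\cdots\}$ the set
$$Z_M=\Big\{\sum_kw_kv_k:v_k\in K_{m_k}\Big\}$$
is compact and convex. It lies in $K\cap\operatorname{cl}Q$, because $K$ is $\sigma$-convex.

For $\mu$ supported in $G\cap(Z_M\times Y^*)$, set $r_k(\mu)=\max_{K_{m_k}}f_\mu$. This sequence is nondecreasing. Call $\mu$ an *$\eta$-solution for $M$* if
$$\max_{Z_M}f_\mu=\sum_kw_kr_k(\mu)\le\eta.$$
Every $v\in Z_M$ belongs to $D(S)$, so some Dirac measure has $f_\mu(v)=0$. By the minimax theorem, $\eta$-solutions exist for every $\eta>0$.

Applying (5) with $y=y_0$ and $y^*\in S(y_0)$ gives a constant $c_0\ge0$, independent of $M$ and $\mu$, with $r_k(\mu)\ge-c_0$. Thus every $1$-solution satisfies
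$$-c_0\le r_k(\mu)\le(1+c_0)/w_k.\tag{7}$$

*Step 3: choice of $M$.* Put $\varepsilon_k=2^{-k-2}\varepsilon$. Let $\mathcal A_k$ consist of those $M$ which, for every $\eta>0$, have an $\eta$-solution with $\Lambda_k(r(\mu))>\varepsilon_k$.

The set $\mathcal A_k$ is analytic. Indeed, measures with a fixed number of atoms in a fixed $G_l$ are parametrized by a Polish space. The relation $s\in Z_M$ is closed, since $M\mapsto Z_M$ is continuous for the Hausdorff metric, and the other conditions are Borel. So $\mathcal A_k$ is obtained from Borel sets by projections, countable unions and a countable intersection.

We claim that if $\sigma$ has $k$ elements and $L$ is an infinite set above $\sigma$, then $\sigma\cup L'\notin\mathcal A_k$ for some infinite $L'\subseteq L$.

Suppose otherwise, and fix $0<\eta<\min\{1,w_k\varepsilon_k/7\}$. Divide a long initial segment of $L$ into successive blocks of four elements. For each block, form the union of $\sigma$, that block, and the part of $L$ beyond the segment. Choose for this set an $\eta$-solution with $\Lambda_k>\varepsilon_k$.

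By (7) and the pigeonhole principle, if the segment is long enough, three of these solutions have vectors $(r_k,\dots,r_{k+4})$ which agree to within $\eta$ in each coordinate. Call them $\mu_1,\mu_2,\mu_3$, in the order of their blocks. The corresponding sets differ only in positions $k,\dots,k+3$. For $i>j$ we therefore have
$$f_{\mu_i}(\bar\mu_j)\le\eta+\sum_{l=k}^{k+3}w_l\big(r_k(\mu_i)-r_l(\mu_i)\big).$$
For $i<j$ the same holds with $r_{k+4}(\mu_i)$ in place of $r_k(\mu_i)$. Inserting these bounds in (4) gives
$$0\le7\eta-w_k\Lambda_k(r(\mu_1))<0.$$
This proves the claim.

By the claim and Theorem 2, we can choose recursively infinite sets $L_0\supseteq L_1\supseteq\cdots$, with strictly increasing minima $m_k=\min L_k$, such that no set $\{m_0,\dots,m_{k-1}\}\cup L'$ with $L'\subseteq L_k$ lies in $\mathcal A_k$. Then $M=\{m_0,m_1,\dots\}$ belongs to no $\mathcal A_k$.

*Step 4: passage to the limit.* Choose $(1/i)$-solutions $\mu_i$ for this $M$. Along a subsequence, $\bar\mu_i\to x\in Z_M$ and $r_k(\mu_i)\to r_k$ for every $k$. Then $r$ is nondecreasing and $\Lambda_k(r)\le\varepsilon_k$ for all $k$. Fatou's lemma gives $\sum_kw_kr_k\le0$. In particular, $r_0\le0$ and $\sum_kq^kd_k<\infty$. By (6),
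$$d_j\le\sum_{t\ge0}q^td_{j+t}\sum_{i=0}^{\min\{t,3\}}\alpha_i(q)q^{-i}=\sum_{k\ge j}q^{k-j}\Lambda_k(r)\le\sum_{k\ge j}\varepsilon_k=2^{-j-1}\varepsilon.$$
Hence $r_k\le\varepsilon$ for all $k$. Each $y\in Q$ lies in some $K_{m_k}$, so (5) yields $\langle y^*,x\rangle-F_S(y,y^*)\le\varepsilon$ for all $y^*$. This contradicts (3). $\Box$

Our main result holds under a condition somewhat weaker than closedness and convexity of the domain:
$$\exists x_0\in C:\quad x_0+t(x-x_0)\in D(S)\quad\forall x\in C\ \ \forall t\in[0,1).\tag{8}$$

**Theorem 5.** *Let $X$ be any Banach space and let $S$ be $n$-monotone, $n\ge3$. Suppose that $D(S)$ is closed and convex or, more generally, that (8) holds. Then $\widehat S$ is an $n$-monotone extension of $S$ which is maximal monotone and of type (D). It is the only maximal monotone extension of $S$ with domain in $C$.*

**Proof.** Fix $x_0^*\in S(x_0)$. For $x\in C$, $0<t<1$, $s=x_0+t(x-x_0)$ and $s^*\in S(s)$, monotonicity gives
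$$\langle s^*,x-s\rangle\ge(1-t)\langle x_0^*,x-x_0\rangle.$$
Thus (2) holds. By Proposition 3, $\widehat S$ is $n$-monotone, the function $\Phi=F_S+\delta_{C\times X^*}$ majorizes $p$, and $G(\widehat S)=\{\Phi=p\}$.

By Theorem 1(i), it suffices to prove $\Phi^*(w^*,x^{**})\ge\langle x^{**},w^*\rangle$ for all $(w^*,x^{**})$. Replacing $S$ by $S-w^*$, we may assume $w^*=0$.

Let $\varepsilon>0$ and $\varrho>\max\{\|x_0\|,\|x^{**}\|\}$. The set
$$K=\{x_0+t(y-x_0):y\in C,\ \|y\|\le\varrho,\ 0\le t<1\}$$
is bounded, $\sigma$-convex and contained in $D(S)$. Take $x\in K$ as in Theorem 4. The convex function $\Psi(y,y^*)=\Phi(y,y^*)-\langle y^*,x\rangle$ is at least $-\varepsilon$ when $y\in K$. By convexity along segments starting at $(x_0,x_0^*)$, it is at least $-\varepsilon$ whenever $\|y\|\le\varrho$.

Separate the convex set $\{(y,\lambda):\Psi(y,y^*)\le\lambda\text{ for some }y^*\}$ from the open convex set $\{\|y\|<\varrho\}\times(-\infty,-\varepsilon)$. The hyperplane is not vertical, because $\Psi(x_0,x_0^*)$ is finite. We obtain $u^*\in X^*$ with
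$$\Psi(y,y^*)\ge\langle u^*,y\rangle+\varrho\|u^*\|-\varepsilon\qquad\forall(y,y^*).$$
Restricted to $G(S)$, where $\Phi=p$, this says that $F_S(x,u^*)\le\varepsilon-\varrho\|u^*\|$. Hence
$$\Phi^*(0,x^{**})\ge\langle x^{**},u^*\rangle-\Phi(x,u^*)\ge-\varepsilon.$$
Let $\varepsilon\downarrow0$. Uniqueness holds because $G(\widehat S)$ contains the graph of every monotone extension with domain in $C$. $\Box$

We can now state the counterpart of the theorem of Boţ and Csetnek. When $X$ is reflexive, the assumption on $B^*$ below just says that $B$ is monotone.

**Theorem 6.** *Let $S$ be as in Theorem 5, and let $B:X\to X^*$ be linear and continuous with monotone adjoint $B^*:X^{**}\to X^*$. Then the set (1) is contained in the norm closure of $W(S,B)$. In particular, $W(S,B)$ is dense in $X^*$ if $D(S)$ is bounded.*

**Proof.** Put $T=\widehat S$. Then $R(T+B)\subseteq W(S,B)$, and $T+B$ is of type (D) by Theorem 1(iii).

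For $(x,a^*),(b,x^*)\in G(S)$, the $3$-monotonicity of $T$ gives $F_T(x,x^*)\le\langle x^*,b\rangle+\langle a^*,x-b\rangle$. By convexity, $F_T$ is finite on $\operatorname{co}D(S)\times\operatorname{co}R(S)$.

Let $w^*=x^*-B^*x+(B+B^*)v+u^*$, with $(x,x^*)$ in this product, $v\in X$ and $u^*\in\operatorname{bar}C$. Using $\langle B(s-v),s-v\rangle\ge0$ in the definition of $F_{T+B}$, we get
$$F_{T+B}(x,w^*)\le F_T(x,x^*)+\langle Bv,v\rangle+\sigma_C(u^*)<\infty.$$
Theorem 1(ii) gives $w^*\in\operatorname{cl}R(T+B)$. $\Box$

**Remark 1.** (i) The points $(x,w^*-Bx)$ obtained above all lie in $G(\widehat S)$, so they can be added to $G(S)$ simultaneously.

(ii) Let $C$ be closed, bounded and convex, and let $S:C\to X^*$ be hemicontinuous and $3$-monotone. Given $\varepsilon>0$, there is $(x,w^*)\in G(\widehat S)$ with $\|w^*\|\le\varepsilon$. Minty's argument then gives
$$\langle Sx,y-x\rangle\ge-\varepsilon\|y-x\|\qquad\forall y\in C.$$
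For gradients this follows from Ekeland's principle. Here no potential is available, and cycles of length three suffice.

## 3 Convexity of the domain is not enough

**Theorem 7.** *Let $X$ be nonreflexive and $n\ge2$. There are a bounded convex set $C_0\subseteq X$, a sequence $(e_k)$ in $C_0$ and a single-valued $S:C_0\to X^*$ such that $\widehat S$ is an $n$-monotone, maximal monotone extension of $S$, and*
$$\limsup_{k\to\infty}\langle y^*,e_k-y\rangle\le-\tfrac12\qquad\forall(y,y^*)\in G(\widehat S).\tag{9}$$
*In particular, $0\notin\operatorname{cl}W(S,0)$, although $\operatorname{bar}D(S)=X^*$.*

The operator is an average of gradients of logarithmic barriers. The barriers are placed by a random procedure whose law varies slowly with the point. The main difficulty is to use only finitely many barriers at each point while retaining (2).

### 3.1 Construction

By the theorem of Pełczyński and Singer [13, 16], $X$ contains a bounded basic sequence $(b_k)_{k\ge0}$ on which some continuous linear functional equals $1$. The basis projections and the Hahn–Banach theorem give a bounded sequence $(f_i)$ in $X^*$ with $f_i(b_k)=1$ for $k\ge i$ and $f_i(b_k)=0$ for $k<i$. Put
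$$e_j=b_{2j},\qquad u_j=b_{2j+1}-b_{2j},\qquad\tau_j=f_{2j},\qquad z_j=f_{2j+1}-f_{2j+2}.$$
On the closed span $Y$ of $(b_k)$, these functionals separate points and $\tau_j\to0$ pointwise. Let
$$C=\Big\{y\in Y:1\ge\tau_0(y)\ge\tau_1(y)\ge\cdots,\ \ z_j(y)\ge0\ \forall j,\ \ \sum_jz_j(y)\le1\Big\}.$$
Every $y\in C$ equals $\sum_j(\tau_j-\tau_{j+1})(y)e_j+\sum_jz_j(y)u_j$. So $C$ is closed, bounded and convex. It is the closure of the convex set $C_0$ of its points with only finitely many nonzero coordinates $\tau_j,z_j$.

Below, $\log$ has base $2$ and $c$ denotes positive constants depending only on $n$. Large constants $\kappa,\lambda_1,\lambda_2$ will be fixed in this order. Put $\gamma_0=1/2$ and, for $a\ge1$,
$$\kappa_a=4^a\kappa,\qquad\gamma_a=8^{-\kappa_a}\gamma_{a-1},\qquad\nu_a=2^{\kappa_a}\gamma_a,\qquad\beta_a=4^{\kappa_a}\gamma_a.$$
We require $\kappa\ge2$ and $2^{\kappa_a}>4\kappa_a^n$ for all $a\ge1$. Define
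$$\rho_{a,j}=\tau_j+\gamma_a,\qquad P_{a,j}(s,y)=1-\frac{\rho_{a,j}(y)}{\rho_{a,j}(s)}.$$
Let $\chi(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $\chi_a(t)=\chi(\kappa_a^{-1}\log(\gamma_{a-1}/t))$.

*Runs.* Let $\theta_a\in[\beta_a,\gamma_{a-1}]$, $a\ge1$, be independent random thresholds with $\mathbb P(\theta_a\ge t)=\chi_a(t)$. An integer $A$ *passes level $a$ at $s$* if $1\le a<A$ and $\rho_{a,A}(s)\le\theta_a$. All larger integers then pass that level too.

The *successor* of $A$ is the largest level it passes, if there is one. The *run* from $N$ is the decreasing sequence consisting of $N$ and its iterated successors. Its *state at level $a$*, for $0\le a<N$, is the pair $(A,V)$, where $A$ is its least element exceeding $a$ and $V$ is the element preceding $A$. If $A=N$, we put $V=N$.

From level $a$ to level $a-1$, the state $(A,V)$ changes to $(a,A)$ if $A$ passes level $a$, and otherwise stays the same. In particular, the state at level $a$ is independent of $\theta_a$.

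*Labels.* Put $m=3(2n+2)^n+1$. A *label* is an integer $N=\sum_{r=0}^{m+1}2^{h_r}$ with $1\le h_0<\dots<h_{m+1}$. Let $J_N$ be the list of the $2m$ pairs
$$(h_{r-1},h_r),\quad(h_{r-1},h_{r+1}-1)\qquad(1\le r\le m),$$
and set
$$\varphi_N=\min\{1,2^{h_0}z_N\}\cdot\Big(1-\max_{(a,j)\in J_N}\Big|\log\frac{\rho_{a,j}}{\nu_a+\gamma_a}\Big|\Big)_+.$$

*The start.* For $s\in C_0$, toss a coin for each $N\ge1$, independently of each other and of the thresholds. The success probability is

- $\chi(\varphi_N(s))$ if $N$ is a label;
- $\chi_{N-1}(\rho_{N-1,N}(s))$ if $N\ge3$ is odd;
- $0$ otherwise.

Let $\mathbf N$ be the first success. It is bounded, because all large odd coins succeed surely. Let $\pi_a(\sigma)(s)$ be the probability that $\mathbf N>a$ and that the run from $\mathbf N$ has state $\sigma$ at level $a$. In every state that can occur, $V$ is a possible start or has a successor. Therefore
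$$\tau_V(s)\le\tfrac12.\tag{10}$$

*The operator.* Define $S$ on $C_0$ by
$$\langle Ss,y-s\rangle=\sum_{a\ge0}4^{-a}\sum_{\sigma=(A,V)}\pi_a(\sigma)(s)\sum_{j\in(a+1,\,A,\,V-1,\,V)}P_{a,j}(s,y)+\sum_{N\text{ label}}H_N(s,y),\tag{11}$$
$$H_N(s,y)=\lambda_1z_N(s)^2\sum_{(a,j)\in J_N}P_{a,j}(s,y)+\lambda_2z_N(s)z_N(y-s).$$
The four indices $j$ are counted with multiplicity. For each $s$, the right side of (11) is a finite sum of continuous affine functions of $y$ vanishing at $s$. So $Ss\in X^*$ is well defined.

### 3.2 The cyclic inequality

For $w\in\mathbb R_+^n$, let $\operatorname{am}w$ and $\operatorname{gm}w$ be the arithmetic and geometric means, and put $d(w)=\operatorname{am}w-\operatorname{gm}w$. We write $\operatorname{osc}=\max-\min$. Operations on vectors are coordinatewise, and indices are taken modulo $n$. Comparing several probability laws through their geometric mean is Matusita's notion of affinity [12].

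**Lemma 8.** (i) *The function $d$ is subadditive, $d(w)\le c\,(\operatorname{osc}\sqrt w)^2$, and $\operatorname{am}w\le c\,(\min w+d(w))$.*

(ii) *For $t\in\mathbb R^n$,*
$$d(w\chi(t))+d(w(1-\chi(t)))\le d(w)+c\,(\operatorname{gm}w)(\operatorname{osc}t)^2.$$

(iii) *Let $\rho\in(0,\infty)^n$ and $\widetilde w_i=w_i\rho_{i+1}/\rho_i$. Then*
$$\sum_iw_i\Big(1-\frac{\rho_{i+1}}{\rho_i}\Big)=n\big(d(w)-d(\widetilde w)\big),\qquad(\operatorname{gm}w)(\operatorname{osc}\log\rho)^2\le c\,\big(d(w)+d(\widetilde w)\big).$$
*If $\rho_{i+1}\ge2\rho_i$, then also $\widetilde w_i\le c\,(d(w)+d(\widetilde w))$.*

**Proof.** (i) The function $d$ is convex and positively homogeneous, hence subadditive. The function $v\mapsto d(v^2)$ is nonnegative, $2$-homogeneous, smooth on the open orthant and zero on the diagonal. Taylor's formula gives the second assertion when $\min v\ge\frac12\max v$, and the other case is trivial. Finally, $\min w+d(w)$ is continuous and positive on the compact set $\{\operatorname{am}w=1\}$.

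(ii) The left side equals $d(w)+(\operatorname{gm}w)\,[d(\chi(t))+d(1-\chi(t))]$. Apply (i), noting that $\sqrt\chi$ and $\sqrt{1-\chi}$ are Lipschitz.

(iii) The identity follows from $\operatorname{gm}\widetilde w=\operatorname{gm}w=:g$. If $g>0$, put $l_i=\ln(w_i/g)$. Since $\sum_il_i=0$,
$$n\,d(w)=g\sum_i(\exp l_i-1-l_i)\ge\frac g2(\max_il_i)^2\ge\frac g{2n^2}\max_i|l_i|^2.$$
The same holds for $\widetilde w$, and $\ln(\rho_{i+1}/\rho_i)=\widetilde l_i-l_i$. This gives the displayed inequality.

For the last assertion, $d(w)+d(\widetilde w)$ vanishes only at the origin on the closed cone $\{(w,\widetilde w):\operatorname{gm}w=\operatorname{gm}\widetilde w,\ \widetilde w_i\ge2w_i\}$. Compactness and homogeneity finish the proof. $\Box$

Fix $s_1,\dots,s_n\in C_0$, with $s_{n+1}=s_1$. We identify a function on $C_0$ with the vector of its values at these points. A label $N$ is *active* if $\varphi_N(s_i)>0$ for some $i$.

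Consider runs $O_1,\dots,O_n$ at $s_1,\dots,s_n$, formed with the same thresholds. Call them *regular* if, whenever $O_i$ has state $(A,V)$ at a level $b\ge1$,
$$\rho_{b,j}(s_{i+1})\le\kappa_b\,\rho_{b,j}(s_i)\qquad\text{for }j=A\text{ and }j=V-1,\tag{12}$$
$$\theta_b\notin\big[\rho_{b,A}(s_i),\,\kappa_b\,\rho_{b,A}(s_i)\big).\tag{13}$$
The next lemma shows that an active label then makes all runs forget where they started.

**Lemma 9.** *Let $N$ be an active label, and suppose that there exist regular runs whose starts are at least $N$. Then there are a level $b\in[h_0-1,N)$ and a state $\sigma$ with the following property. For every $i$, every start at least $N$ and every choice of thresholds, the run at $s_i$ has state $\sigma$ at level $b$.*

**Proof.** We may assume $\varphi_N(s_1)>0$. Call $I_r=[h_r,h_{r+1})$ a cell. For $1\le r\le m$, put $a=h_{r-1}$, $\rho_r^+=\rho_{a,h_r}$ and $\rho_r^-=\rho_{a,h_{r+1}-1}$. Then $\rho_r^\pm(s_1)\in[\nu_a/2,4\nu_a]$. Since $2^{\kappa_a}>4\kappa_a^n$, the following hold for every choice of thresholds.

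- (U$_r$) If $\rho_r^+(s)\le4\kappa_a^n\nu_a$, then every $A\ge h_r$ passes level $h_{r-1}$ at $s$, because $\rho_{a,A}(s)\le\beta_a$.
- (L$_r$) If $\rho_r^-(s)\ge\kappa_a^{-n}\nu_a/2$, then no $A<h_{r+1}$ passes a level above $h_{r-1}$ at $s$, because $\tau_A(s)>\gamma_a$.

Apply (U$_r$) to the least element of $O_1$ which is at least $h_r$. It follows that $O_1$ meets each of $I_0,\dots,I_{m-1}$.

By (12) and (13),
$$\text{if }A\in O_i\text{ has successor }b,\text{ then }A\text{ passes level }b\text{ at }s_{i+1}.\tag{14}$$
If moreover $A\le N$, then the least element of $O_{i+1}$ which is at least $A$ has its successor in $[b,A)$. So on any interval in $[1,N]$, the run $O_{i+1}$ has at most one element fewer than $O_i$. Consequently,
$$\text{any $k$ consecutive cells among }I_0,\dots,I_{m-1}\text{ contain at least $k-n$ elements of each }O_i.\tag{15}$$

Call $r$ *exact for $i$* if $O_i$ has state $(h_r,h_{r+1})$ at level $h_{r-1}$. In that case (12) gives
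$$\rho_r^\pm(s_{i+1})\le\kappa_{h_{r-1}}\,\rho_r^\pm(s_i).\tag{16}$$
We construct intervals of integers
$$\{1,\dots,m-1\}=\mathcal R_{n+1}\supseteq\mathcal R_n\supseteq\dots\supseteq\mathcal R_1,\qquad|\mathcal R_i|=3(2n+2)^{i-1},$$
such that, for $i\le n$, all elements of $\mathcal R_i$ are exact for $i$.

Suppose $\mathcal R_{i+1}$ has been constructed, and let $r\in\mathcal R_{i+1}$. By (16) for $i+1,\dots,n$, the hypothesis of (L$_r$) holds at $s_{i+1}$. By (14), an element of $O_i\cap I_r$ has no successor above $h_{r-1}$. Thus each of these cells contains at most one element of $O_i$, and by (15) at most $n$ of them miss $O_i$.

Write $|\mathcal R_{i+1}|=(2n+2)k$, where $k\ge3$. Then some $k+2$ consecutive cells with indices in $\mathcal R_{i+1}$ all meet $O_i$. If $I_r,I_{r+1},I_{r+2}$ are among them, the bound on successors forces the elements of $O_i$ in $I_{r+1}$ and $I_r$ to be $h_{r+1}$ and $h_r$. Since $h_r$ has no successor above $h_{r-1}$, the index $r$ is exact for $i$. This yields $\mathcal R_i$.

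Now let $\mathcal R_1=\{r,r+1,r+2\}$. For these three indices, (16) holds around the whole cycle, so the hypotheses of (U) and (L) hold at every $s_i$. Any run at $s_i$ with start at least $N$ meets $I_{r+1}$, by (U$_{r+2}$). It must then continue with $h_r$ and $h_{r-1}$. Take $b=h_{r-1}-1$ and $\sigma=(h_{r-1},h_r)$. $\Box$

**Proposition 10.** *For suitable $\kappa,\lambda_1,\lambda_2$, depending only on $n$, the operator $S$ is $n$-monotone.*

**Proof.** For each of the four indices $j$ in (11), let $\widetilde\pi_{a,j}(\sigma)$ be the vector $\widetilde w$ of Lemma 8(iii) for $w=\pi_a(\sigma)$ and $\rho=\rho_{a,j}$. Put
$$\Delta_a=\sum_\sigma d(\pi_a(\sigma)),\qquad\widetilde\Delta_a=\sum_{\sigma,j}d(\widetilde\pi_{a,j}(\sigma)),\qquad E_a=\Delta_a+\widetilde\Delta_a,\qquad E=\sum_{a\ge0}4^{-a}E_a.$$
All sums are finite, and $\sum_{b\ge1}E_b/\kappa_b\le E/\kappa$. We claim that
$$\Delta_a\le c\,\Theta_a,\qquad\text{where}\quad\Theta_a=\frac E\kappa+\sum_{N\text{ label},\ h_0(N)\le a}(\operatorname{osc}\varphi_N)^2.\tag{17}$$
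Fix $a$, and let $N$ be the least active label with $h_0(N)>a$. If there is none, let $N$ exceed all possible starts.

*The law of the start.* Consider the vectors $\xi_l=\mathbb P(\mathbf N=l)$ and $\omega_l=\mathbb P(\mathbf N\ge l)$. Apply Lemma 8(ii) successively to the coins $l<N$, beginning with $d(\omega_1)=0$.

A label $l$ contributes at most $c(\operatorname{osc}\varphi_l)^2$, which vanishes unless $h_0(l)\le a$. An odd $l=b+1\ge3$ contributes at most
$$c\,\kappa_b^{-2}(\operatorname{gm}\omega_{b+1})(\operatorname{osc}\log\rho_{b,b+1})^2\le c\,E_b/\kappa_b.$$
Here we used Lemma 8(iii), subadditivity and $\omega_{b+1}=\sum_\sigma\pi_b(\sigma)$. Hence
$$\sum_{l<N}d(\xi_l)+d(\omega_N)\le c\,\Theta_a.\tag{18}$$

*The law of the state.* Split $\pi_b=\pi_b'+\pi_b''$ according to whether $\mathbf N<N$ or $\mathbf N\ge N$, and define $\Delta_b',\Delta_b''$ correspondingly. Then $\Delta_b\le\Delta_b'+\Delta_b''$.

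Passing from level $b$ to level $b-1$ involves three operations. Each state $(A,V)$ is split with probability $\chi_b(\rho_{b,A})$, coinciding states are merged, and the mass $\xi_b$ is added at $(b,b)$. By Lemma 8, the first two operations increase either of $\Delta'$, $\Delta''$ by at most
$$c\,\kappa_b^{-2}\sum_{\sigma=(A,V)}(\operatorname{gm}\pi_b(\sigma))(\operatorname{osc}\log\rho_{b,A})^2\le c\,E_b/\kappa_b.$$
The third adds at most $d(\xi_b)$. It affects only $\Delta'$ if $b<N$, and only $\Delta''$ if $b\ge N$. Thus (18) gives $\Delta_a'\le c\,\Theta_a$.

If the conclusion of Lemma 9 holds for $N$, then $\Delta_b''=d(\omega_N)$ at some level $b\in[a,N)$. In this case also $\Delta_a''\le c\,\Theta_a$.

In the remaining case we show that $\min\omega_N\le cE/\kappa$. We may assume $\min\omega_N>0$, so that $N$ is an active label. Form runs at $s_1,\dots,s_n$ with common random thresholds, each start being conditioned to be at least $N$. By Lemma 9 they are never regular.

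The probability that (13) fails somewhere is at most $c\sum_{b\ge1}(\log\kappa_b)/\kappa_b$, since $\theta_b$ is independent of the state at level $b$. This is at most $1/2$ for large $\kappa$. By the last assertion of Lemma 8, the probability that (12) fails somewhere is at most
$$\frac c{\min\omega_N}\sum_{b\ge1}\frac{E_b}{\kappa_b}.$$
Hence $\min\omega_N\le cE/\kappa$. Lemma 8(i) and (18) now give $\Delta_a''\le\operatorname{am}\omega_N\le c\,\Theta_a$. This proves (17).

*Summation.* By Lemma 8(iii) and (17), the first part of (11) contributes to $\sum_i\langle Ss_i,s_{i+1}-s_i\rangle$ the amount
$$n\Big(5\sum_a4^{-a}\Delta_a-E\Big)\le\Big(\frac c\kappa-n\Big)E+c\sum_{N\text{ label}}4^{-h_0(N)}(\operatorname{osc}\varphi_N)^2.$$
Fix $\kappa$ so large that the coefficient of $E$ is nonpositive. For a label $N$, put
$$\Gamma_N=(\min z_N)^2\sum_{(a,j)\in J_N}(\operatorname{osc}\log\rho_{a,j})^2.$$
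For $f,g\in[0,1]^n$ one has $\operatorname{osc}(fg)\le\operatorname{osc}f+(\min f)\operatorname{osc}g$. Therefore
$$4^{-h_0}(\operatorname{osc}\varphi_N)^2\le2(\operatorname{osc}z_N)^2+2\Gamma_N.$$
On the other hand, Lemma 8 with $w=z_N^2$ gives
$$\sum_iH_N(s_i,s_{i+1})\le\lambda_1\big(c\,(\operatorname{osc}z_N)^2-c^{-1}\Gamma_N\big)-\frac{\lambda_2}{2n}(\operatorname{osc}z_N)^2.$$
Choosing first $\lambda_1$ and then $\lambda_2$ large makes the total cyclic sum nonpositive. $\Box$

### 3.3 Proof of Theorem 7

*Condition (2).* Let $x\in C$. Given $h_0$, choose $h_1<\dots<h_{m+1}$ above it recursively, with $\tau_{h_r}(x)\le\nu_{h_{r-1}}$. Let $N$ be the resulting label. Define a nonincreasing sequence by
$$t_j=\nu_{h_0}\ \ (j<h_1),\qquad t_j=\nu_{h_{r-1}}\ \ (h_r\le j<h_{r+1},\ 1\le r\le m),\qquad t_j=0\ \ (j\ge h_{m+1}).$$
Let $s\in C_0$ have the coordinates
$$\tau_j(s)=\max\{\tau_j(x),t_j\}\ \ (j\le N),\qquad z_j(s)=(1-2^{-h_0})z_j(x)\ \ (j<N),\qquad z_N(s)=2^{-h_0},$$
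with all others zero.

The sequence $(\tau_j(s-x))_j$ has total variation at most $2\nu_{h_0}+2\tau_N(x)$, and $\sum_j|z_j(s-x)|\to0$ as $h_0\to\infty$. Thus $s\to x$.

Since $\varphi_N(s)=1$, the start is at most $N$, and all indices $j$ occurring in (11) are at most $N$. For these, $P_{a,j}(s,x)\ge0$. Hence
$$\langle Ss,x-s\rangle\ge-\lambda_2\sum_j|z_j(s-x)|,$$
and (2) follows. By Propositions 3 and 10, $\widehat S$ is an $n$-monotone extension of $S$.

*Maximality.* Let $(y,y^*)$ be monotonically related to $G(\widehat S)$. If $y\in C$, it belongs to $G(\widehat S)$ by definition.

Otherwise $y\notin Y$, or $y$ violates one of the inequalities $\tau_0\le1$, $\tau_{j+1}\le\tau_j$, $z_j\ge0$, $\sum_{j\le k}z_j\le1$. Each of these is an equality at one of the points $0,e_0,u_0$ of $C_0$. So there are $s\in C_0$ and $u^*\in X^*$ with $\langle u^*,y\rangle>\langle u^*,s\rangle=\sigma_C(u^*)$. Then $(s,Ss+\lambda u^*)\in G(\widehat S)$ for all $\lambda\ge0$, which gives a contradiction as $\lambda\to\infty$.

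*Inequality (9).* Let $(y,y^*)\in G(\widehat S)$ and $\varepsilon>0$. Choose $a_0$, then $i>a_0+1$, then $l>i$, such that
$$4\sum_{a>a_0}4^{-a}<\varepsilon,\qquad\tau_i(y)<\nu_{a_0+1},\qquad\tau_l(y)<\nu_i,\qquad2m\lambda_1\sum_{N>l}z_N(y)^2<\varepsilon.$$
The last sum is continuous on $C$, so these inequalities persist for $s\in C_0$ near $y$. At such $s$, every integer at least $i$ passes level $a_0+1$, and every integer at least $l$ passes level $i$. Every state at a level $a\le a_0$ therefore has $A<i$ and $V<l$.

Let $k\ge l$. Then $P_{a,j}(s,e_k)\le0$ for $j\le l$, and $P_{a,j}(s,e_k)\le1$ for all $j$. Also $z_N(e_k-s)\le0$, and (10) gives $P_{0,V}(s,e_k)\le-\frac12$. Hence
$$\langle Ss,e_k-s\rangle\le-\tfrac12+2\varepsilon.$$
Proposition 3(ii) transfers this bound to $\langle y^*,e_k-y\rangle$, which proves (9).

Finally, $W(S,0)=R(\widehat S)$, and by (9) every element of this set has norm at least $1/(2\operatorname{diam}C)$. $\Box$

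**Remark 2.** (i) By (9), $\widehat S$ is not of type (D): consider $(x^{**},0)$, where $x^{**}$ is a weak$^*$ cluster point of $(e_k)$. Moreover, for any given linear continuous $B$ we have $0\notin\operatorname{cl}W(\lambda S,B)$ once $\lambda$ is large.

(ii) The operator satisfies the hypothesis $p\le F_{S,n}^*$ of [6] on $X^*\times X$. Indeed, $F_{S,n}\le p$ on $G(\widehat S)$, so $F_{S,n}^*(x^*,x)\ge F_{\widehat S}(x,x^*)\ge\langle x^*,x\rangle$.

(iii) In a reflexive space, every $n$-monotone $S$ with convex domain satisfies this hypothesis. The inequality holds on $X^*\times D(S)$ because $F_{S,n}\le p$ on $G(S)$, and the epigraph of $F_{S,n}^*$ is the norm closure of its part lying over this convex set. If $D(S)$ is also bounded, then $W(S,0)=X^*$ by [6, Theorem 6]. Thus, for each fixed $n\ge3$, the space $X$ is reflexive if and only if $W(S,0)$ is dense for every $n$-monotone $S$ with bounded convex domain.

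## 4 Conclusions and further research

Outside reflexive spaces, the extension problem has three regimes. For $n=2$, a closed convex domain does not ensure an extension of type (D). For cyclically monotone operators, no condition on the domain is needed. For every $3\le n<\infty$, a closed convex domain suffices in all Banach spaces, while a convex domain is insufficient in each nonreflexive one.

In Theorem 7 the domain of $S$ is convex, but we have not shown this for $\widehat S$. We do not know whether a $3$-monotone operator which is itself maximal monotone and has convex domain must be of type (D). It would also be of interest to find a proof of Theorem 4 that avoids Ramsey theory. Our use of Theorem 2 resembles its use for the shift graph in [10], where the corresponding statement is false without measurability.
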